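# A SQUARE LAW FOR ONLINE RMSPROP AND ADAM WITH A SMALL STABILITY CONSTANT ON INTERPOLATING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study unprojected RMSProp and AdamNC with batch size one, logistic loss, $\beta_2\ge\max\{\beta_1,1/2\}$ and a polynomially small stability constant. The data are i.i.d., and the tangent features separate them with margin $\gamma$ along a direction with uniformly small entries. The network is either deep and polynomially wide, or has one hidden layer of any width and an activation with slope bounded below. Let $N=\min\{T,\lceil1/(1-\beta_2)\rceil\}$, where $T$ is the number of examples. Up to logarithmic factors, $N\approx\gamma^{-4}$ is necessary and sufficient for small constant error in the worst case. This is the square of the Perceptron's $\gamma^{-2}$. Allowing warm starts, we also determine the worst-case average error under the best deterministic, polynomially bounded learning-rate schedule. It is $\tilde\Theta(\min\{1,\sqrt{1-\beta_2}/\gamma^2\})$ when $1/(1-\beta_2)$ lies between a polylogarithm and $\sqrt T$.

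## 1 INTRODUCTION

RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) divide each coordinate of the update by $\epsilon+\sqrt v$. Here $v$ averages the squared gradients over about $1/(1-\beta_2)$ steps, and $\epsilon$ is a small stability constant.

On data with margin $\gamma$, the benchmark for an online method is the Perceptron's bound of $\gamma^{-2}$ mistakes (Novikoff, 1962). Stochastic gradient descent (SGD) matches it up to logarithms on wide networks whose neural tangent kernel (NTK) separates the data (Ji & Telgarsky, 2020; Chen et al., 2021).

Anonymous (n.d.) asked which widths, learning rates and decay rates give RMSProp and AdamNC (Adam without bias correction) comparable guarantees, and obtained polylogarithmic regret. In that work $\epsilon$ is fixed for the logistic loss, while the network gradient vanishes as the width grows. The margin therefore shrinks with the width, and $\epsilon$ eventually dominates the denominator. This leaves open the adaptive regime, where the network gradient has order one and $\epsilon$ is negligible.

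In this paper, we show that the adaptive regime is governed by the quantity $\gamma^4N$, with $N=\min\{T,\lceil1/(1-\beta_2)\rceil\}$.

**Our contributions.** The results concern i.i.d. data, batch size one, and the networks and margin condition of Section 2. The lower bounds require polynomially small $\epsilon$ and polynomially bounded learning rates.

- A constant learning rate gives average error $\tilde{\mathcal O}((\gamma^4N)^{-1/3})$. When $T\ge(1-\beta_2)^{-2}$, a smaller one gives $\tilde{\mathcal O}(\sqrt{1-\beta_2}/\gamma^2)$. The dependence on $1/\epsilon$ is logarithmic (Theorem 1).
- If $N$ is below $\gamma^{-4}$ by a logarithmic factor, then on one distribution, with probability at least $0.9$, every prediction after the first non-negligible step is wrong. No warm start is used (Theorem 2).
- If $N$ is at least polylogarithmic, then from a suitable warm start every iterate has expected error $\tilde\Omega(\min\{1,(\gamma^4N)^{-1/2}\})$, for every deterministic schedule (Theorem 3).

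The last result makes the second upper bound tight. It also forces regret $\tilde\Omega(\min\{T,\sqrt T/\gamma^2\})$ on a wide network where SGD has regret $\tilde{\mathcal O}(\gamma^{-2})$.

The intuition is a race between two kinds of features. Useful features are noisy, so Adam moves them slowly. Other features are almost always tiny and positive, but occasionally large and negative. Adam moves those at full speed in the wrong direction whenever its memory contains no large value.

**Related works.** Section A reviews earlier results and identifies the ideas that we borrow.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for Euclidean and operator norms. Products, quotients and roots of vectors are entrywise, with $0/0=0$. The constants $c,C,G,B_0,\gamma_0$ depend only on the depth and the activation. In Theorem 1 and its proof, $c$ and $C$ may also depend on $\beta_1$.

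## 2 PRELIMINARY

Let $\Phi(w,x)$ be a network with trainable weights $w\in\mathbb R^p$. Put $f(u)=\log(1+e^{-u})$ and $F_t(w)=f(y_t\Phi(w,x_t))$. The regret, population loss and error are
$$R(T)=\sum_{t\le T}F_t(w_t)-\inf_w\sum_{t\le T}F_t(w),\qquad \mathcal L(w)=\mathbb E f(y\Phi(w,x)),\qquad \operatorname{err}(w)=\mathbb P(y\Phi(w,x)\le0).$$
Throughout, $0\le\beta_1\le\beta_2<1$, $\beta_2\ge1/2$ and $0<\gamma\le1$. We set
$$\mu=1-\beta_2,\qquad N_0=\lceil1/\mu\rceil,\qquad N=\min\{T,N_0\}.$$
We fix any $B\ge\max\{T,1/\mu,1/\gamma,B_0\}$, where $B_0$ is a large constant, and write $\lambda=\log B$.

**Deep network.** With $L\ge1$ hidden layers of width $m\ge B^{105}$, let
$$u^{(1)}=W^{(1)}x,\qquad u^{(l+1)}=\frac{W^{(l+1)}\sigma(u^{(l)})}{\sqrt m},\qquad \Phi=\frac{a^\top\sigma(u^{(L)})}{\sqrt m}.$$
The activation is $C^2$, with $\sigma',\sigma''$ bounded, $\sigma(0)=0$ and $\sigma'(0)\neq0$. Examples are tanh, GELU and Swish. All matrices are trained and $a$ is fixed. At the initialization $w_0$, entries are independent: $\mathcal N(0,2/d)$ in $W^{(1)}\in\mathbb R^{m\times d}$, and $\mathcal N(0,1)$ in the other matrices and in $a$.

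Each result about this network holds on an event of probability at least $0.9$ over the initialization. The remaining probabilities and expectations are over the data.

**Shallow network.** Take $L=1$, any $m\ge1$, any $a\in\{\pm1\}^m$, and $w_0=0$. Require in addition $\alpha_0\le\sigma'\le1$ for a constant $\alpha_0>0$. The case $m=1$, $\sigma(u)=u$ is logistic regression.

**Assumption 1.** *The examples are i.i.d., with $\|x\|\le1$ and $y\in\{\pm1\}$. The starting point satisfies $\|w_1-w_0\|\le B$.*

**Assumption 2** (flat NTK-separability). *There is $w^*$ with $\|w^*\|_\infty\le p^{-1/2}$ such that $y\langle\nabla_w\Phi(w,x),w^*\rangle\ge\gamma$ almost surely. This is required at $w=w_1$ for the deep network, and at all $w$ for the shallow network.*

Since $\|w^*\|\le1$, Assumption 2 implies the usual NTK-separability. It measures the margin in the $\ell_\infty$ geometry that favors coordinate-wise methods. For the shallow network, it holds if $y\langle u,x\rangle\ge\gamma/\alpha_0$ almost surely for some $\|u\|_\infty\le d^{-1/2}$.

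## 3 ERROR BOUNDS FOR RMSPROP AND ADAMNC

AdamNC starts from $\mathbf m_0=v_0=0$, computes $g_t=\nabla F_t(w_t)$, and sets
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\mu g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{\mathbf m_t}{\epsilon+\sqrt{v_t}}.\tag{1}$$
RMSProp is the case $\beta_1=0$.

### 3.1 UPPER BOUNDS

**Theorem 1.** *Let Assumptions 1 and 2 hold for either network. Suppose that $0<\epsilon\sqrt p\le\sqrt\mu$ and $\mathcal L(w_1)\le\Lambda:=\log(e+1/\epsilon)$.*

*(a) If $\eta_t\sqrt p=(1-\beta_1)\sqrt\mu/2$ for all $t$, then*
$$\frac1T\sum_{t\le T}\mathbb E\operatorname{err}(w_t)\le C\left(\frac{\Lambda^2}{\gamma^4N}\right)^{1/3}.$$

*(b) If $T\ge\mu^{-2}$ and $\eta_t\sqrt p=(1-\beta_1)\mu/(2\sqrt\Lambda)$ for all $t$, then*
$$\frac1T\sum_{t\le T}\mathbb E\operatorname{err}(w_t)\le\frac{C\Lambda\sqrt{1-\beta_2}}{\gamma^2}.$$

### 3.2 LOWER BOUNDS

The lower bounds apply to all deterministic schedules and stability constants with
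$$0\le\eta_t\sqrt p\le B,\qquad 0\le\epsilon\sqrt p\le B^{-15}.\tag{2}$$
An *instance* consists of an input dimension, a distribution and a starting point satisfying Assumptions 1 and 2, $\mathcal L(w_1)\le1$, and $y\Phi(w_1,x)\ge-\lambda$ almost surely. The instances below do not depend on the schedule, $\beta_1$ or $\epsilon$. Their input dimension is polynomial in $B$ and $m$.

**Theorem 2** (Below the threshold). *Let $\gamma\le\gamma_0$ and $N\le c/(\gamma^4\log B)$. For either network there is an instance with $w_1=w_0$ such that the following holds under (2). With probability at least $0.9$, every example up to time $T$ that arrives after the first step with $\eta_s\sqrt p\ge1/B$ is misclassified.*

**Theorem 3** (With a warm start). *Let $\gamma\le\gamma_0$ and $N\ge\log^9B$. For either network there is an instance with $\|w_1-w_0\|\le C\log B$ such that, under (2), for every $t\in[T]$,*
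$$\mathbb E\operatorname{err}(w_t)\ge c\min\left\{1,\frac{1}{\gamma^2\sqrt N\log^3B}\right\}.$$

Combining the theorems gives the square law.

**Corollary 1.** *Fix $\beta_1$, and let $\gamma\le\gamma_0$ and $0<\epsilon\sqrt p\le B^{-15}$. Let $\mathcal E$ be the expected average error in the worst case over instances, under the best schedule in (2). Up to factors polylogarithmic in $B$ and $1/\epsilon$:*

*(a) $N\gtrsim\gamma^{-4}$ is necessary and sufficient for $\mathcal E\le0.01$, when $T\ge2$ and schedules have $\eta_1\sqrt p\ge1/B$;*

*(b) $\mathcal E\asymp\min\{1,\sqrt{1-\beta_2}/\gamma^2\}$ when $\log^9B\le1/(1-\beta_2)\le\sqrt T$.*

For comparison, we record the standard bound for SGD in our setting.

**Proposition 1.** *On every instance, $\inf_w\sum_tF_t(w)\le1$. For the deep network and for logistic regression, SGD with a suitable constant step satisfies $\sum_tF_t(w_t)\le C\gamma^{-2}\log^2B$.*

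Each mistake costs at least $\log2$, and $N\le T$. Theorem 3 therefore gives $\mathbb ER(T)+1=\tilde\Omega(\min\{T,\sqrt T/\gamma^2\})$.

**Remark 1.** For the shallow network, the proof of Theorem 2 needs only $\epsilon\sqrt p\le\gamma^2\sqrt\mu$. It then allows arbitrary nonnegative learning rates, even data-dependent ones.

**Remark 2.** The lower-bound proofs allow $\epsilon$ to vary with time within (2). Bias correction only rescales $\eta_t$ and decreases $\epsilon$. They therefore cover bias-corrected Adam whenever the rescaled schedule satisfies (2).

## 4 TECHNICAL LEMMAS

Proofs for this section are in Sections B and C. Let $\mathcal W$ be the ball of radius $B^3$ around $w_0$ for the deep network, and $\mathbb R^p$ for the shallow one.

**Properties of models.** Write $\delta(w,x)=\partial\Phi/\partial u^{(1)}\in\mathbb R^m$ and $\delta=\delta(w_0,0)$.

**Lemma 1.** *For the deep network, with probability at least $0.99$, all $w\in\mathcal W$ and $\|x\|\le1$ satisfy $\|\nabla_w\Phi\|\le C$ and $\|\nabla_w^2\Phi\|\le B^{-17}$. If $d\ge m$, then also*
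$$\|\delta(w,x)-\delta\|\le B^{-17},\qquad\|\delta\|\le C,\qquad\|\delta\|_1\ge c\sqrt m,\qquad\|W_0^{(1)}\|\le C.$$

Hence both networks satisfy $\|\nabla_w\Phi\|,\|\nabla_w^2\Phi\|\le G$ on $\mathcal W$ for a constant $G\ge1$. For the shallow network this is immediate.

**Properties of the objective.** Define
$$P(w)=\mathbb E|f'(y\Phi(w,x))|,\qquad s_i(w)=\big(\mathbb E[\partial_iF_1(w)^2]\big)^{1/2}.$$

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for $w,w'\in\mathcal W$.*

1. *$\operatorname{err}\le2P$, $\|\nabla\mathcal L\|\le GP$, $\|\nabla^2\mathcal L\|\le CP$ and $\|s\|^2\le G^2P$.*
2. *$P(w')\le e^{G\|w-w'\|}P(w)$. If $\|w-w'\|\le1$, then $\|s(w)-s(w')\|\le C\|w-w'\|\sqrt{P(w)}$.*
3. *$\|\nabla\mathcal L\|_1\ge\gamma\sqrt p\,P/2$.*
4. *Any $T$ points $w_t\in\mathcal W$ satisfy $\sum_i\max_ts_i(w_t)^2\le C$.*

**Properties of the update.** Put $b_t=\epsilon+\sqrt{v_t}$, $e_t=g_t/b_t$ and $r_t=\mathbf m_t/b_t$.

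**Lemma 3.** *For any gradients, $\|r_t\|_\infty\le2/\sqrt\mu$. If $\epsilon>0$ and all $\|g_t\|\le G$, then every interval $J$ of at most $2N$ steps and every coordinate $i$ satisfy*
$$\sum_{t\in J}(e_{t,i}^2+r_{t,i}^2)\le C\Lambda/\mu.$$

## 5 PROOF OF THEOREM 1

Write $\eta$ for the constant learning rate and $\bar\eta=\eta\sqrt p$. Put $P_t=P(w_t)$, $s_t=s(w_t)$, $\nabla_t=\nabla\mathcal L(w_t)$ and $\bar P=T^{-1}\sum_t\mathbb EP_t$. By Lemma 2 it suffices to bound $\bar P$, and we may assume $\bar P\ge1/N$. Let $\mathbb E_t$ denote expectation given the first $t-1$ examples.

**One step.** Set $k_1=\beta_1/(1-\beta_1)$ and $\hat w_t=w_t-\eta k_1r_{t-1}$. By (1),
$$\hat w_{t+1}-\hat w_t=-\eta\left(e_t+k_1r_{t-1}\frac{b_{t-1}-b_t}{b_t}\right).\tag{3}$$
Both learning rates satisfy $\bar\eta\le(1-\beta_1)\sqrt\mu/2$. By Lemma 3, the points $w_{t+1}$, $\hat w_t$ and $\hat w_{t+1}=w_t-\eta r_t/(1-\beta_1)$ are within distance $1$ of $w_t$. All of them therefore stay in $\mathcal W$. Parts 1 and 2 of Lemma 2 give
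$$\mathcal L(\hat w_{t+1})-\mathcal L(\hat w_t)\le\langle\nabla_t,\hat w_{t+1}-\hat w_t\rangle+C\eta^2P_t(\|r_t\|^2+\|r_{t-1}\|^2).\tag{4}$$

Introduce the predictable denominator $\tilde b_t=\epsilon+(\beta_2v_{t-1}+\mu s_t^2)^{1/2}$. The next estimates are entrywise. Since $|b_t-\tilde b_t|\le\sqrt\mu(|g_t|+s_t)$, Cauchy–Schwarz yields
$$\left|\mathbb E_te_t-\frac{\nabla_t}{\tilde b_t}\right|\le\frac{2\sqrt\mu\,s_t}{\tilde b_t}\sqrt{\mathbb E_te_t^2}.$$
We also have $\sqrt{\beta_2}\,b_{t-1}\le b_t\le b_{t-1}+\sqrt\mu|g_t|$, and hence $|b_{t-1}-b_t|/b_t\le\mu+\sqrt\mu|e_t|$. Jensen's inequality gives
$$\mathbb E_t|e_t|\le\left(\mathbb E_t\frac{g_t^2}{\epsilon^2+\beta_2v_{t-1}+\mu g_t^2}\right)^{1/2}\le\frac{\sqrt2\,s_t}{\tilde b_t}.$$

Insert these bounds in (3) and (4). Apply Young's inequality to the terms containing $\sqrt\mu s_t/\tilde b_t$, and use $\mu s_t^2/\tilde b_t\le\sqrt\mu s_t$. We obtain
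$$\begin{aligned}\mathbb E_t\mathcal L(\hat w_{t+1})-\mathcal L(\hat w_t)\le{}&-\frac\eta2\sum_i\frac{\nabla_{t,i}^2}{\tilde b_{t,i}}+C\eta\sqrt\mu\sum_is_{t,i}\big(\mathbb E_te_{t,i}^2+r_{t-1,i}^2\big)\\&+C\eta\mu P_t\|r_{t-1}\|+C\eta^2P_t\big(\mathbb E_t\|r_t\|^2+\|r_{t-1}\|^2\big).\end{aligned}\tag{5}$$

**The negative term.** We have $\mathbb E\sum_{t,i}v_{t,i}\le\mu N\,G^2T\bar P$. Using $\epsilon\sqrt p\le\sqrt\mu$ and $N\bar P\ge1$, it follows that $\mathbb E\sum_{t,i}\tilde b_{t,i}\le CT\sqrt{p\mu N\bar P}$. Cauchy–Schwarz and part 3 of Lemma 2 give
$$\eta\,\mathbb E\sum_{t,i}\frac{\nabla_{t,i}^2}{\tilde b_{t,i}}\ge\eta\frac{(\mathbb E\sum_t\|\nabla_t\|_1)^2}{\mathbb E\sum_{t,i}\tilde b_{t,i}}\ge\frac{c\,\bar\eta\,\gamma^2T\bar P^{3/2}}{\sqrt{\mu N}}.$$

**The error terms.** Partition $[T]$ into intervals $J$ with lengths between $N$ and $2N$, and put
$$A_J=p^{-1/2}\sum_i\max_{t\in J}s_{t,i}+\max_{t\in J}P_t.$$
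After taking full expectations in (5), we can drop $\mathbb E_t$. By Lemma 3, the three error terms summed over $J$ are at most $CA_J$ times $\bar\eta\Lambda/\sqrt\mu$, $\bar\eta\sqrt{\mu N\Lambda}$ and $\bar\eta^2\Lambda/\mu$, respectively. The first dominates, since $\mu N\le2$ and $\bar\eta\le\sqrt\mu$. Summing (5) and using $0\le\mathcal L$, $\mathcal L(\hat w_1)\le\Lambda$, we get
$$\gamma^2\bar P^{3/2}\le\frac{C\Lambda\sqrt{\mu N}}{\bar\eta T}+\frac{C\Lambda\sqrt N}{T}\sum_J\mathbb EA_J.\tag{6}$$

**Part (a).** Part 4 of Lemma 2 gives $A_J\le C$. There are at most $T/N$ intervals, so the right side of (6) is at most $C\Lambda/\sqrt N$. This proves (a).

**Part (b).** Here $N=N_0$. By Lemma 3, the path length within an interval is at most $C\bar\eta\sqrt{N\Lambda/\mu}\le C$. By part 2 of Lemma 2, the values $P_t$ for $t\in J$ agree up to a constant factor.

Bound each $\max_{t\in J}s_{t,i}$ by its first value plus its total variation on $J$. Parts 1 and 2 of Lemma 2 then give $A_J\le C\min_{t\in J}\sqrt{P_t}$. By Jensen's inequality, $\sum_J\mathbb EA_J\le C(T/N)\sqrt{\bar P}$. Since $T\ge\mu^{-2}$, inequality (6) becomes
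$$\gamma^2\bar P^{3/2}\le C\Lambda^{3/2}\mu+C\Lambda\sqrt{\mu\bar P}.$$
If $\bar P\le\Lambda\mu$, we are done. Otherwise the second term dominates, and $\bar P\le C\Lambda\sqrt\mu/\gamma^2$. ∎

## 6 PROOF OF THEOREMS 2 AND 3

We construct instances with margin $c\gamma$, where $\gamma\le1/2$ is a power of two. Rescaling $\gamma$ changes only the constants.

**The data.** Let $\nu<1$ be a power of two, specified below. Let $n$ be the least power of two with $n\ge\lambda^2(\nu^{-3}+\gamma^{-4})$ and, for the deep network, $n\ge m$. Put $d=5n$ and $k=\nu n$.

For each $t$, draw $\xi_t$ uniformly from the vectors in $\{\pm1\}^n$ with sum $\gamma n$. Independently, draw a uniform $k$-subset $I_t\subset[n]$. The vector $z_t=y_tx_t$ has one of three types, chosen independently of these draws. In the table, $\mathbf 1\in\mathbb R^n$ is the all-ones vector.

| Type | First $4n$ coordinates | Last $n$ coordinates |
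|---|---|---|
| hard | $(\xi_t,\xi_t,\xi_t,\xi_t)/(4\sqrt n)$ | $-1/(2\sqrt k)$ on $I_t$, and $\theta/\sqrt n$ elsewhere |
| easy | $(\mathbf 1,-\mathbf 1,\mathbf 1,-\mathbf 1)/(4\sqrt n)$ | $B^3\theta/\sqrt n$ |
| primer | $(\mathbf 1,\mathbf 1,-\mathbf 1,-\mathbf 1)/(4\sqrt n)$ | $0$ |

Easy examples have label $+1$, and the other labels are independent uniform signs. We call the entries $-1/(2\sqrt k)$ *spikes*. Easy examples keep a tiny gradient flowing into the last block. An initial primer makes $v_t$ large enough in the first block that the margin of the easy examples barely changes.

Choose a large constant $C_1$, then a larger $C_2$, then a small $c_3$. In each construction, $\nu$ is the stated value rounded up to a power of two.

- **Construction I** (Theorem 2). All examples are hard. Set $q=j_0=1$, $\nu=C_2\gamma^4$ and $\theta=\gamma^2$.
- **Construction II** (Theorem 3). Primers, hard examples and easy examples have probabilities $1/2$, $q/2$ and $(1-q)/2$. Set
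$$q=\min\left\{1,\frac{c_3}{\lambda^3\gamma^2\sqrt N}\right\},\qquad\nu=C_2\lambda^3\gamma^4q,\qquad\theta=B^{-6},\qquad j_0=\lceil C_1\lambda/q\rceil.$$

All inputs that occur have norm at most $1$. For any prescribed constant $c_*>0$, the constants can be chosen so that the hypotheses of the respective theorem imply
$$\nu\ge B^{-5},\quad\nu\sqrt N\le c_*,\quad\nu qN\lambda\le c_*,\quad B^{-6}\le\theta\le c_*\sqrt\nu,\quad j_0\le\lceil N/2\rceil.\tag{7}$$

**The starting point.** Let $\varsigma_j=\operatorname{sign}\delta_j$. Write row $j$ of the first layer at time $t$ as $(W_0^{(1)})_j+\varsigma_jh_{j,t}/\sqrt m$. All rows start from the same vector $h_{j,1}=h_1$, and the other layers start at $w_0$.

In Construction I, take $h_1=0$. In Construction II, take
$$h_1=(K\mathbf 1,-K\mathbf 1,K\mathbf 1,-K\mathbf 1,\mathbf 1)/\sqrt n.$$
Its inner products with primer, easy and hard vectors are, respectively,
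$$0,\qquad K+B^{-3},\qquad-\sqrt\nu/2+\theta(1-\nu).\tag{8}$$
For the deep network, set $K=3\lambda\sqrt m/\|\delta\|_1$. For the shallow one, let $K$ solve $m^{-1/2}\sum_ja_j\sigma(a_jK/\sqrt m)=3\lambda$. In both cases $K\le C\lambda$, so $\|w_1-w_0\|\le C\lambda$.

Let $w^*$ equal $\varsigma_j/\sqrt p$ on the first $n$ entries of row $j$ of the first layer, and zero elsewhere. Its margin at $w$ is at least $\frac{\gamma\sqrt n}{4\sqrt p}\sum_j\varsigma_j\delta_j(w,x)$. The sum is at least $c\sqrt m$, by Lemma 1 or by $\sigma'\ge\alpha_0$. Since $mn\le p\le Cmn$, Assumption 2 holds with margin $c\gamma$.

**A typical sample.** Let $H_s$ indicate that example $s$ is hard, and $\chi_s$ that it is not a primer. For a sequence $\phi$, write
$$M_s[\phi]=(1-\beta_1)\sum_{\tau\le s}\beta_1^{s-\tau}\phi_\tau,\qquad V_s[\phi]=\mu\sum_{\tau\le s}\beta_2^{s-\tau}\phi_\tau.$$
With $\eta_s'=\eta_s\sqrt{mn}\le B$, define
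$$\kappa_s=\frac{M_s[\chi]}{\sqrt{V_s[\chi]}},\quad S_t=\sum_{s<t}\eta'_s\kappa_s,\quad X_t=\sum_{s<t}\frac{\eta'_sM_s[H]}{\sqrt{V_s[H]}},\quad Y_t=\sum_{s<t}\frac{\eta'_sM_s[H]}{\sqrt{V_s[\chi]}}.$$
Fix $t_*\le T$ and consider four events.

- **(E1)** For distinct $s,t\in[T]$, we have $\langle\xi_s,\xi_t\rangle\le2\gamma^2n$ and $|I_s\cap I_t|\le2\nu k$.
- **(E2)** Each interval of $j$ steps in $[t_*-1]$ contains at most $q\max\{j,j_0\}$ hard examples. If $j\ge j_0$, it contains at least $qj/4$ hard examples and at least $j/3$ non-primers.
- **(E3)** In Construction II, $Y_t\le C\lambda q(S_t+1)$ for all $t\le t_*$.
- **(E4)** In Construction II, if $t_*>1$, the first example is a primer.

Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963, Section 6). Thus (E1) fails with probability at most $T^2(e^{-\gamma^4n/8}+e^{-2\nu^3n})\le0.01$. Event (E2) is automatic in Construction I. In Construction II, Chernoff's bound shows that it fails with probability at most $3T^2e^{-cqj_0}\le0.01$.

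For (E3), condition on $\chi$. Then $S_t$ is deterministic, $\mathbb E[Y_t\mid\chi]=qS_t$, and both sequences are nondecreasing. Lemma 3 gives $\kappa_s\le2\sqrt B$, so $S_t\le B^3$. For $0\le i\le\lceil3\log_2B\rceil$, apply Markov's inequality at the last $t\le t_*$ with $S_t\le2^i$. With probability at least $0.99$, each of these times has $Y_t\le C\lambda q2^i$. Monotonicity then gives (E3).

**One neuron.** Fix a constant $\alpha>0$. Call multipliers $c_s$ *admissible* if:

- $c_s\in[\alpha,1]$ for hard examples and for $s=1$;
- $c_s\in[\alpha B^{-3},B^{-3}]$ for easy examples;
- $c_s\in[0,1]$ for later primers.

The following deterministic lemma is proved in Section D.

**Lemma 4.** *Assume (7) with $c_*$ small in terms of $\alpha$, together with (E1), (E2) and (E4). Let $t\le t_*$, let $c_1,\dots,c_{t-1}$ be admissible, and let $0\le\epsilon'\sqrt n\le\theta\sqrt\mu$. Suppose that*
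$$h_{s+1}=h_s+\frac{\eta'_s}{\sqrt n}\,r_s,\qquad r_s=\frac{M_s[cz]}{\epsilon'+\sqrt{V_s[c^2z^2]}}\qquad(s<t).\tag{9}$$
*If example $t$ is hard, then*
$$\langle h_t-h_1,z_t\rangle\le C_\alpha\gamma^2X_t-c_\alpha\sqrt\nu\,S_t.\tag{10}$$
*In Construction II, the easy vector $z$ satisfies $|\langle h_t-h_1,z\rangle|\le C_\alpha B^{-1/2}$.*

We next show that the negative term in (10) wins. In Construction I, $X_t=S_t$.

In Construction II, put $j=\min\{s,N_0\}$. Then $V_s[\chi]\le\mu j$, and $V_s[H]$ is at least $\mu/4$ times the number of hard examples in the last $j$ steps. If $M_s[H]>0$, that number is at least $cqj/\lambda$. Indeed, (E2) applies when $j\ge j_0$, and otherwise $j=s$ and the number is at least $1$. Together with (E3), this gives
$$X_t\le C\sqrt{\lambda/q}\,Y_t\le C\lambda^{3/2}\sqrt q\,(S_t+1).$$
For large $C_2$, equations (8) and (10) therefore show that a hard example has
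$$\langle h_t,z_t\rangle\le-c\sqrt\nu\,S_t\quad\text{(I)},\qquad\qquad\langle h_t,z_t\rangle\le-\sqrt\nu/4\quad\text{(II)}.\tag{11}$$

**The induction.** We claim that for $t\le t_*$:

- $y_t\Phi(w_t,x_t)\le1$ for hard examples and for an initial primer;
- $|y_t\Phi(w_t,x_t)-3\lambda|\le1$ for easy examples.

Suppose this holds before time $t$, and put $\omega_s=|f'(y_s\Phi(w_s,x_s))|$. For $s<t$, we then have $\omega_s\in[1/4,1]$ in the first case and $\omega_s\in[B^{-3}/4,3B^{-3}]$ in the second. The gradient of row $j$ is $-\omega_s\delta_j(w_s,x_s)z_s$. Dividing all gradients of a row and $\epsilon$ by the same positive number leaves its update unchanged.

**Case of the shallow network.** Divide by $3/\sqrt m$. Every row then obeys (9) with admissible multipliers, $\alpha=\alpha_0/12$ and $\epsilon'\sqrt n\le\epsilon\sqrt p$. Moreover,
$$y\Phi(w_t,x)=\frac1{\sqrt m}\sum_jya_j\,\sigma\!\left(\frac{ya_j\langle h_{j,t},z\rangle}{\sqrt m}\right).$$
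Each map $u\mapsto\pm\sigma(\pm u)$ is increasing, $1$-Lipschitz and zero at zero. By (11), hard examples have nonpositive margin. By (8) and Lemma 4, easy examples have margin $3\lambda+\mathcal O(B^{-1/2})$. An initial primer has margin $0$. This completes the induction.

**Case of the deep network.** Lemma 3 and (2) give $w_t\in\mathcal W$ and $\|h_{j,t}\|\le B^3$. Since $\Phi(w,0)=0$, integrating along the segment from $0$ to $x$ and using Lemma 1 gives
$$y\Phi(w_t,x)=\langle\delta,W_0^{(1)}z\rangle+\sum_j\frac{|\delta_j|}{\sqrt m}\langle h_{j,t},z\rangle+\mathcal O(B^{-14}).\tag{12}$$

The vector $\delta$ is independent of $W_0^{(1)}$. For fixed $\delta$ and $z$, the first term is therefore a centered Gaussian with variance at most $C/m$. By Markov's inequality, with probability at least $0.99$ over the initialization, its mean absolute value within each type is at most $m^{-1/4}$. Fix such an initialization. With probability at least $0.99$ over the pairs $(\xi_s,I_s)$, the term is at most $B^{-5}$ in absolute value for the $T$ potential hard vectors and for the other types. We add this condition to (E1).

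Call row $j$ *regular* if $|\delta_j|\ge B^{-8}/\sqrt m$ and $|\delta_j(w_s,x_s)-\delta_j|\le B^{-8}/(2\sqrt m)$ for all $s\le T$. By Lemma 1, at most $4mTB^{-18}$ rows violate the second condition. Hence the irregular rows have total weight $\sum_j|\delta_j|/\sqrt m\le CB^{-8}$, and they contribute $\mathcal O(B^{-5})$ to (12). The regular rows have total weight between $c$ and $C$.

After division by $5|\delta_j|$, a regular row obeys (9) with admissible multipliers, $\alpha=1/40$ and $\epsilon'\sqrt n\le B^{-7}\le\theta\sqrt\mu$. Thus (12) gives margin $3\lambda+\mathcal O(B^{-1/2})$ for easy examples and $\mathcal O(B^{-5})$ for an initial primer. By (11), hard examples have margin at most
$$-c\sqrt\nu S_t+CB^{-5}\quad\text{(I)},\qquad\qquad-c\sqrt\nu+CB^{-5}<0\quad\text{(II)}.$$
This completes the induction.

In Construction I, $\kappa_s=(1-\beta_1^s)/\sqrt{1-\beta_2^s}\ge\sqrt\mu$. After one step with $\eta_s\sqrt p\ge1/B$, we have $\sqrt\nu S_t\ge cB^{-7/2}$, so the margin is negative there too.

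**Conclusion of the proofs.** At $t=1$, the same margin formulas give $\mathcal L(w_1)\le1$ and $y\Phi(w_1,x)\ge-C\ge-\lambda$. Both constructions are therefore instances.

For Theorem 2, take $t_*=T$. Only (E1) can fail. For Theorem 3, the four events hold together with probability at least $0.45$, and they are independent of the type of example $t_*$. That example is hard with probability $q/2$, and is then misclassified. Hence $\mathbb E\operatorname{err}(w_{t_*})\ge q/5$. ∎

## 7 CONCLUSION

For the networks and i.i.d. data studied here, online RMSProp and AdamNC with a small stability constant need both the sample size and the second-moment memory to reach about $\gamma^{-4}$ in the worst case. In the range of Corollary 1(b), their optimal worst-case error is $\min\{1,\sqrt{1-\beta_2}/\gamma^2\}$ up to logarithms. Greater width does not remove either obstruction.

**Limitations.** When $T<(1-\beta_2)^{-2}$, we locate the threshold but leave a gap between the error exponents $1/3$ and $1/2$. Theorem 3 uses a warm start, and the hard distributions are high-dimensional. The polynomial requirements on $\epsilon$ and on the deep width are large and have not been optimized. We do not treat mini-batches, projection or weight decay.

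## REFERENCES

- Anonymous (n.d.). Regret analysis of RMSProp and AdamNC for training deep interpolating neural networks. Manuscript.
- A. Attia and T. Koren (2023). SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. arXiv:2302.08783.
- B. Baek, M. Song and C. Yun (2025). Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303.
- Z. Chen, Y. Cao, D. Zou and Q. Gu (2021). How much over-parameterization is sufficient to learn deep ReLU networks? ICLR.
- A. Défossez, L. Bottou, F. Bach and N. Usunier (2022). A simple convergence proof of Adam and Adagrad. TMLR.
- C. Fan and C. Szepesvári (2026). On the two faces of Adam in separable linear classification. arXiv:2609.33904.
- Y. Gao (2026). On the global convergence of stochastic Adam for physics-informed neural networks. arXiv:2611.11905.
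- S. Heilman and S. Mohanty (2026). On the convergence of Adam, revisited. arXiv:2607.03519.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA.
- Z. Ji and M. Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR.
- D. Kingma and J. Ba (2015). Adam: A method for stochastic optimization. ICLR.
- C. Liu, L. Zhu and M. Belkin (2020). On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS.
- A. Novikoff (1962). On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata.
- W. Ou and X. Wang (2026). Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729.
- S. Reddi, S. Kale and S. Kumar (2018). On the convergence of Adam and beyond. ICLR.
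- H. Taheri and C. Thrampoulidis (2024). Generalization and stability of interpolating neural networks with minimal width. JMLR.
- T. Tieleman and G. Hinton (2012). Lecture 6.5: RMSProp. Coursera.
- S. Vaswani, Y. Sun and R. Babanezhad (2026). Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648.
- R. Vershynin (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- R. Ward, X. Wu and L. Bottou (2020). AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. JMLR.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro and B. Recht (2017). The marginal value of adaptive gradient methods in machine learning. NeurIPS.
- C. Zhang, D. Zou and Y. Cao (2024). The implicit bias of Adam on separable data. NeurIPS.
- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun (2026). Adam converges without any modification on update rules. arXiv:2603.02092.

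## A RELATED WORKS

### A.1 ADAPTIVE GRADIENT METHODS IN ONLINE AND STOCHASTIC OPTIMIZATION

Reddi et al. (2018) showed that Adam can underweight rare large gradients. Heilman & Mohanty (2026) and Zhang et al. (2026) study which decay rates permit such failures. Attia & Koren (2023, Appendix B) use frequent tiny gradients and a rare large one to drive scalar AdaGrad a distance of order $\sqrt T$. The last block of our construction uses this mechanism. Our step is to spread it over many coordinates, keep the data separable, and balance it against the margin. Ou & Wang (2026) give other lower bounds for AdaGrad in stochastic convex optimization.

The predictable denominator and the logarithmic sum in our upper bound come from Ward et al. (2020) and Défossez et al. (2022). The auxiliary sequence $\hat w_t$ is the usual device for momentum.

### A.2 ADAM ON SEPARABLE DATA AND NEURAL NETWORKS

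Wilson et al. (2017) gave the closest earlier separation. In their least-squares example, full-batch adaptive methods give equal weight to example-specific features and generalize poorly. That example does not determine a rate in terms of the margin and the memory.

Zhang et al. (2024), Baek et al. (2025), Fan & Szepesvári (2026) and Vaswani et al. (2026) analyze training loss or implicit bias on a fixed separable dataset. Gao (2026) studies global convergence of Adam for two-layer regression and physics-informed networks. We know of no earlier matching bounds on the population error of online Adam in terms of $\gamma$ and $\beta_2$.

Using $P$ as a proxy for the error follows Ji & Telgarsky (2020). Proposition 1 follows their argument and that of Taheri & Thrampoulidis (2024). Controlling the Hessian through the largest backpropagated entry is due to Liu et al. (2020).

## B PROPERTIES OF DEEP NEURAL NETWORKS

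*Proof of Lemma 1.* An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). We may therefore assume
$$\|W_0^{(1)}\|\le C(1+\sqrt{m/d}),\qquad\|W_0^{(l)}\|\le C\sqrt m,\qquad\|a\|\le C\sqrt m.$$
Define
$$\psi^{(L)}=\frac a{\sqrt m},\qquad\psi^{(l)}=\frac{W^{(l+1)\top}\big(\sigma'(u^{(l+1)})\psi^{(l+1)}\big)}{\sqrt m}.$$
On $\mathcal W$, induction over the layers gives $\|u^{(l)}\|\le C\sqrt m$ and $\|\psi^{(l)}\|\le C$. The gradient in layer $l$ is the outer product of $\sigma'(u^{(l)})\psi^{(l)}$ with $x$ if $l=1$, and with $\sigma(u^{(l-1)})/\sqrt m$ otherwise. Hence $\|\nabla_w\Phi\|\le C$.

Compare $(w,x)$ with $(w_0,\bar x)$, marking quantities at the latter point with bars. Put $D=B^3+\|W_0^{(1)}(x-\bar x)\|$. The forward recursion gives $\|u^{(l)}-\bar u^{(l)}\|\le CD$. The backward recursion gives
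$$\|\psi^{(l)}-\bar\psi^{(l)}\|\le CB^3m^{-1/2}+C\|\psi^{(l+1)}-\bar\psi^{(l+1)}\|+CD\|\bar\psi^{(l+1)}\|_\infty.$$
Consequently,
$$\max_l\|\psi^{(l)}-\bar\psi^{(l)}\|\le CD\big(m^{-1/2}+\max_l\|\bar\psi^{(l)}\|_\infty\big).\tag{13}$$

Given the matrices, each entry of $\bar\psi^{(l)}$ is a centered Gaussian linear form in $a$ with variance at most $C/m$. A union bound gives the following with high probability.

- If $d\ge\sqrt m$, take $\bar x=0$. Then $D\le B^3+Cm^{1/4}$ and $\|\bar\psi^{(l)}\|_\infty\le C\sqrt{\log m/m}$.
- If $d<\sqrt m$, take $\bar x$ from an $m^{-1/2}$-net of the unit ball with at most $(3\sqrt m)^d$ points. Then $D\le B^3+C$ and $\|\bar\psi^{(l)}\|_\infty\le Cm^{-1/4}\sqrt{\log m}$.

In both cases, (13) gives $\|\psi^{(l)}\|_\infty\le CB^3m^{-1/5}$ uniformly in $w$ and $x$.

Now differentiate along a unit direction in $w$. The same recursions give $\|\dot u^{(l)}\|\le C$ and $\|\dot\psi^{(l)}\|\le C(m^{-1/2}+\max_{l'}\|\psi^{(l')}\|_\infty)$. Differentiating the outer products yields
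$$\|\nabla_w^2\Phi\|\le CB^3m^{-1/5}\le B^{-17}.$$

If $d\ge m$, then (13) with $\bar x=0$ and the identity $\delta(w,x)=\sigma'(u^{(1)})\psi^{(1)}$ give the bound on $\|\delta(w,x)-\delta\|$. At $(w_0,0)$, each $\psi^{(l)}$ is an isotropic Gaussian vector given the layers above it. Induction and the law of large numbers then give $\|\delta\|\le C$ and $\|\delta\|_1\ge c\sqrt m$. All failure probabilities tend to zero as $m\to\infty$, uniformly in $d$. ∎

## C PROOF OF RESULTS IN SECTIONS 3 AND 4

*Proof of Lemma 2.* Let $\omega(w)=|f'(y\Phi(w,x))|$. It lies in $(0,1)$ and is at least $1/2$ on a mistake. Since $0\le f''\le|f'|$, the function $\log\omega$ is $G$-Lipschitz. Also, $\|\nabla F\|\le G\omega$ and $\|\nabla^2F\|\le(G^2+G)\omega$. Taking expectations gives part 1 and the first claim of part 2. The second claim follows from
$$\|s(w)-s(w')\|^2\le\mathbb E\|\nabla F(w)-\nabla F(w')\|^2\le C\|w-w'\|^2\,\mathbb E\,\omega(w)^2.$$

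For the deep network, Lemma 1 gives $\|\nabla\Phi(w,x)-\nabla\Phi(w_1,x)\|\le2B^{-14}$. In both networks, $w^*$ therefore has margin at least $\gamma/2$ throughout $\mathcal W$. Hence $\|\nabla\mathcal L\|_1\ge\sqrt p\,\langle-\nabla\mathcal L,w^*\rangle\ge\gamma\sqrt p\,P/2$.

For part 4, the same perturbation bound gives $\sum_i\max_ts_i(w_t)^2\le2G^2+8TB^{-28}$ for the deep network. For the shallow network, entry $(j,i)$ of $s^2$ is at most $\mathbb E[x_i^2]/m$ at every $w$. ∎

*Proof of Lemma 3.* We have $|e_{t,i}|\le\mu^{-1/2}$, $b_t\ge\beta_2^{j/2}b_{t-j}$ and $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$. Therefore
$$|r_t|\le(1-\beta_1)\sum_{j=0}^{t-1}\beta_1^{j/2}|e_{t-j}|.\tag{14}$$
The coefficients sum to at most $2$, which proves the first claim. Entrywise,
$$\mu e_t^2\le1-\frac{\beta_2(\epsilon^2+v_{t-1})}{\epsilon^2+v_t}\le\log\frac{\epsilon^2+v_t}{\beta_2(\epsilon^2+v_{t-1})}.$$
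Over at most $2N\le4/\mu$ steps, this sums to at most $\log(1+G^2/\epsilon^2)+6\le C\Lambda$. Applying Minkowski's inequality to (14) transfers the bound to $r_t$. ∎

*Proof of Proposition 1.* Let $\bar w=w_1+(4\lambda/\gamma)w^*$. Since $w^*$ has margin at least $\gamma/2$ on $\mathcal W$, we have $y\Phi(\bar w,x)\ge\lambda$. Hence $F_t(\bar w)\le1/B$, which gives the first claim.

Run SGD with step $G^{-2}$. Its steps have length at most $1$, so it stays in $\mathcal W$. For the deep network, $\nabla^2F_t\succeq-B^{-17}I$ there. For logistic regression, $F_t$ is convex. In both cases $\|g_t\|^2\le G^2F_t(w_t)$, and thus
$$G^2\|w_{t+1}-\bar w\|^2\le G^2\|w_t-\bar w\|^2-F_t(w_t)+2F_t(\bar w)+4B^{-11}.$$
Summing over $t$ proves the second claim. ∎

## D DETAILED PROOF OF LEMMA 4

Fix $s<t$. If the first $s$ examples are all primers, step $s$ contributes nothing to either inner product in the lemma. We assume otherwise.

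Since $\mu\le1/2$, we have $\beta_2^j\ge1/4$ for $j<N_0$, and $\beta_2^{N_0}\le1/e$. If $s\ge N_0$, then (E2) places at least $N_0/6$ non-primers in the last $\lceil N_0/2\rceil$ steps. Using $1-\beta_1\ge\mu$, we obtain
$$M_s[\chi]\ge\beta_1^{N_0/2}/6,\qquad V_s[\chi]\ge1/24\qquad(s\ge N_0).\tag{15}$$
For $s<N_0$ we have $V_s[\chi]\ge\mu/4$.

We first take $z_t$ hard and split its coordinates into three groups.

**The first $4n$ coordinates.** All these coordinates have the same denominator, $\epsilon'+\sqrt{V_s[c^2]}/(4\sqrt n)$. It is at least $\alpha\sqrt{V_s[H]}/(4\sqrt n)$. On this block, different types are orthogonal. By (E1), two hard vectors have inner product at most $\gamma^2/2$. The block therefore contributes at most $(2\gamma^2/\alpha)X_t$ to (10).

**The last block outside $I_t$.** At a non-primer step $\tau$, each value $c_\tau z_{\tau,i}$ in the last block either lies in $[\alpha\theta,\theta]/\sqrt n$, or comes from a spike. In the second case it is negative, with magnitude at least $\alpha\theta/\sqrt n$. Hence $r_{s,i}\le\kappa_s/\alpha$. These coordinates contribute at most $\theta S_t/\alpha$.

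**The coordinates in $I_t$.** Write $r_{s,i}=r_{s,i}^+-r_{s,i}^-$ by separating the positive entries from the spikes in the numerator.

A spike at time $\tau$ contributes at most $(1-\beta_1)\beta_1^{s-\tau}(\mu\beta_2^{s-\tau})^{-1/2}$ to $r_{s,i}^-$. By (E1), the spikes at time $\tau$ cover at most a fraction $2\nu$ of $I_t$. Split the sum at lag $N_0$. The factor $\beta_2^{-(s-\tau)/2}$ is at most $2$ for the shorter lags, and we use $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$ for the longer ones. By (15),
$$\frac1k\sum_{i\in I_t}r_{s,i}^-\le\frac{2\nu}{\sqrt\mu}\Big(2M_s[\chi]+2\beta_1^{N_0/2}\mathbb 1_{s>N_0}\Big)\le\frac{28\nu M_s[\chi]}{\sqrt\mu}\le28\nu\sqrt N\,\kappa_s.\tag{16}$$
The last step uses $V_s[\chi]\le\mu N$.

Let $\ell=\lceil20\lambda\rceil N_0$. Call a coordinate *fresh* if it had no spike in the last $\min\{\ell,s\}$ steps up to $s$. By (E2), those steps contain at most $21q\lambda N$ hard examples. By (E1) and (7), at most a fraction $42\nu q\lambda N\le1/2$ of $I_t$ is not fresh.

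A fresh coordinate can have older spikes only if $s>\ell$. In that case (15) bounds their total weight in $M_s$ by
$$\beta_1^\ell\le\beta_1^{N_0/2}\beta_2^{\ell-N_0}\le M_s[\chi]/2.$$
By (7) and (15), their contribution to the second moment is at most
$$\frac{\beta_2^\ell}{4k}\le\frac{B^{-15}}n\le\frac{\theta^2V_s[\chi]}n.$$
So the positive part of the numerator at a fresh coordinate is at least $\alpha\theta M_s[\chi]/(2\sqrt n)$. The denominator is at most $C\theta\sqrt{V_s[\chi]/n}$, because $\epsilon'\sqrt n\le\theta\sqrt\mu$ and $V_s[\chi]\ge\mu/24$. Thus $r_{s,i}^+\ge c\alpha\kappa_s$.

Combining this with (16) and (7), the average of $r_{s,i}$ over $I_t$ is at least $c\alpha\kappa_s/4$. The coordinates in $I_t$ therefore contribute at most
$$-\frac1{2\sqrt k}\cdot\frac k{\sqrt n}\cdot\frac{c\alpha}4S_t=-\frac{c\alpha}8\sqrt\nu\,S_t.$$
Since $\theta\le c_*\sqrt\nu$, adding the three contributions proves (10).

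**The easy vector.** By (E2) and (E4), the last $\min\{s,N_0\}$ steps contain the initial primer or a hard example. Hence $V_s[c^2]\ge\alpha^2\mu/4$.

On the first $4n$ coordinates, only easy examples affect the inner product with the easy vector. Their multipliers are at most $B^{-3}$, so their total effect is at most
$$T\cdot B\cdot\frac{2B^{-3}}{\alpha\sqrt\mu}\le\frac2\alpha B^{-1/2}.$$
The last block of the easy vector has norm $B^{-3}$. By Lemma 3, the last block of $h_t-h_1$ has norm at most $2TB/\sqrt\mu\le2B^{5/2}$. Its effect is therefore at most $2B^{-1/2}$. ∎
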